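\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Sticky CIR sampling in high dimensions:\\ a cube-root law in the sparsity}
\author{Claude}
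\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Metropolis--Hastings sampling of spike-and-slab posteriors in dimension $d$, including the invariant measure of $d$ interacting sticky CIR processes. We construct a sampler that uses one gradient per step, produces exact zeros and preserves the posterior exactly. For generalised linear likelihoods, not necessarily log-concave, it admits a step size of order $k^{-1/3}$, up to logarithms, where $k$ bounds the typical number of non-zero coordinates under the prior and the posterior. From a warm start it mixes in $\widetilde O(k^{1/3})$ steps per relaxation time of the underlying sticky diffusion. These bounds are non-asymptotic, and their constants do not depend on $d$, on the stickiness or on the number of observations. For product targets the exponent $1/3$ is sharp for this sampler and the optimal acceptance rate is $0.574$, whereas the resolvent sampler of Shardlow, applied coordinatewise, needs order $d$ steps. The cube root comes from slowing the dynamics near the origin. Without this, the exponent is $2/(4+\delta)$, where $\delta$ is the CIR parameter, and the optimal acceptance rate depends on $\delta$.
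\end{abstract}

\section{Introduction}

For a potential $G$, stickiness parameter $\mu>0$, dissipation $\lambda>0$ and CIR parameter $\delta\in(1,2)$, consider the probability measure on $[0,\infty)^d$ given by
\begin{equation}\label{eq:target}
\pi(dx)\propto e^{-G(x)}\prod_{i=1}^d\nu(dx_i),\qquad
\nu(dx)=\frac1\mu\,\delta_0(dx)+x^{\delta-1}e^{-\lambda x^2/2}\,dx .
\end{equation}
It is the reversible measure of $d$ sticky Cox--Ingersoll--Ross (CIR) processes that interact through $G$. Away from the origin, the $i$th process follows
\begin{equation}\label{eq:sde}
du^i_t=\Bigl[\frac{\delta-1}{u^i_t}-\lambda u^i_t-\partial_iG(u_t)\Bigr]dt+\sqrt2\,dW^i_t .
\end{equation}
An inverse temperature can be absorbed into $\lambda$, $\mu$ and $G$. We ask how many gradient evaluations an exact sampler for $\pi$ needs per relaxation time of this diffusion. We show that the cube root of the number of non-zero coordinates is enough, up to logarithms.

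\subsection{Motivation}

The measure \eqref{eq:target} is a posterior with a spike-and-slab prior \citep{MB}. \citet{Sh} proposed sticky CIR dynamics so that the Hadamard--Langevin method of \citet{CCPS} would return exact zeros. He treated $d=1$, and gave a Metropolis--Hastings sampler whose proposal is an Euler step for $G$ followed by a draw from the resolvent of the potential-free process. The multivariate sampler was left open.

The reason to use Langevin proposals is their behaviour in high dimensions. For smooth product densities, a random walk needs a step size $h\asymp d^{-1}$ \citep{RGG}, while the Metropolis-adjusted Langevin algorithm allows $h\asymp d^{-1/3}$ \citep{RR}. Mild singularities spoil these rates. A jump in the density forces $h\asymp d^{-2}$ on the random walk \citep{NRY}, and the kink of the Laplace density forces $h\asymp d^{-2/3}$ on proximal Langevin proposals \citep{CDJR}; see also \citet{VK}. The measure \eqref{eq:target} is much more singular, since it has $2^d$ mutually singular components. Indeed, we show that the coordinatewise version of Shardlow's sampler has no better exponent than the random walk (Theorem~\ref{thm:lower}).

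Our main results, Theorems~\ref{thm:accept} and~\ref{thm:mix}, recover the Langevin exponent. They hold for interacting coordinates, and they replace the dimension by the sparsity $k$. They cover linear, logistic and robust regression, with the sticky CIR prior, with Gaussian or Laplace slabs, and with the Hadamard prior of \citet{Sh}. The mixing bound assumes a warm start and is stated in terms of a spectral gap of the diffusion. That gap is a property of the posterior and can be small.

The closest earlier work is as follows. Our proposal observes the state with noise, resamples it under a linearised likelihood, and integrates out the observation. For Gaussian priors this is the marginal sampler of \citet{TP}, and it is related to the proximal sampler of \citet{LST}. Mixing bounds that allow a non-smooth term include order $d$ in \citet{MFWB} and order $d^{1/2}$ in \citet{FYC}. Smaller exponents are known for targets with a smooth density \citep{CG,CCRZ,OAI}, and these results do not apply to \eqref{eq:target}. Gradient-based samplers with exact zeros were designed by \citet{SFLM} and \citet{BGMS}, and \citet{SDS} found a scaling limit for product targets on the discrete cube. \citet{KSTZ} and \citet{LXC} give polynomial-time samplers for spike-and-slab linear regression. They need no warm start or gap, but use a Gaussian likelihood and well-specified data. We know of no earlier bound with exponent below $1/2$ for interacting spike-and-slab targets.

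Two ideas are new here. The first is to slow the dynamics near the origin, enough that its drift becomes square integrable but not so much that the origin becomes inaccessible. Within our family of samplers, both can be achieved exactly when $\delta<2$. The second is a way to bound the acceptance ratio. We condition on the unordered pair of current and proposed values in each coordinate. The orientations of the pairs then form a small perturbation of a high-temperature Ising model, in which the Metropolis move is the global spin flip. This argument needs no density for the target.

\subsection{Outline of the paper}

Section~\ref{sec:background} states the assumptions and recalls an inequality for Ising models. Section~\ref{sec:sampler} defines the sampler. Section~\ref{sec:accept} bounds its acceptance ratio and Section~\ref{sec:mix} its mixing time. Section~\ref{sec:sharp} gives scaling limits and lower bounds for product targets. Appendix~\ref{app} contains three supporting proofs.

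\section{Background}\label{sec:background}

\subsection{Prior, potential and sparsity}

We allow a wider class of priors in \eqref{eq:target}. The state space is $I^d$, where $I$ is $[0,\infty)$ or $\R$.

\begin{assumption}[prior]\label{ass:prior}
The measure $\nu=\mu^{-1}\delta_0+\varrho(x)\,dx$ on $I$ is finite, and
\[
\varrho(x)=|x|^{\delta-1}e^{-\lambda x^2/2-V(x)},\qquad \delta\in[1,2),\quad\lambda\ge0 .
\]
The function $V$ is continuous with $V(0)=0$. It is $C^1$ away from $0$, with $|V'(x)|\le L(1+|x|^{\gamma_0-1})$ for some $L<\infty$ and $\gamma_0\in(0,1]$.
\end{assumption}

The sticky CIR prior has $I=[0,\infty)$ and $V=0$. Gaussian and Laplace slabs have $I=\R$ and $\delta=1$. The Hadamard prior is the law of $uv$, where $u$ has the sticky CIR law with parameter $1+2a\in(1,2)$ and $v$ is an independent centred Gaussian. After rescaling, its slab is proportional to $|x|^aK_a(|x|)$, with $K_a$ the modified Bessel function. Then $|V'|=K_{1-a}/K_a$, so the assumption holds with $\delta=1$, $\lambda=0$ and $\gamma_0=2a$.

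Write $N(x)=\#\{i:x_i\ne0\}$ and let $|\cdot|$ be the Euclidean norm.

\begin{assumption}[potential and sparsity]\label{ass:G}
The potential is $G(x)=\sum_{a=1}^n\ell_a((Ax)_a)$, where $A\in\R^{n\times d}$ and $\ell_a\in C^3(\R)$ with $|\ell_a''|,|\ell_a'''|\le L$, and $e^{-G}$ is $\nu^{\otimes d}$-integrable. The integers $p\ge4$ and $k$ satisfy
\[
k\ge\max\bigl\{\mu d,\ \|N\|_{L^p(\pi)},\ p^4\bigr\},\qquad p\ge\log k,
\]
and $|Av|\le|v|$ for every $v$ with at most $k$ non-zero entries.
\end{assumption}

For $\mu\le1$, the quantity $\mu d$ is comparable to the prior mean of $N$. The integer $p$ will be logarithmic. If $\pi(N>k_0+t)\le e^{-t}$ for all $t\ge0$, one can take $k$ of order $k_0+\mu d+p^4$. Only an upper bound on sparse singular values of $A$ is required, so $d\gg n$ is allowed, and any constant in that bound can be absorbed into $L$. Neither convexity of $G$ nor a bound on $\nabla G$ is assumed.

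Sorting the entries of $v$ into blocks of size $k$ gives the first inequality below \citep{NT}. The second follows from it by Cauchy--Schwarz:
\begin{equation}\label{eq:rip}
|Av|\le|v|+\frac{\|v\|_1}{\sqrt k}\quad(v\in\R^d),\qquad
\|A\diag(\sqrt w)\|\le1+\Bigl(\frac1k\sum_iw_i\Bigr)^{1/2}\quad(w\in[0,1]^d).
\end{equation}
The columns of $A$ have norm at most one, so $|\partial_{ij}G|\le L$.

Constants $c,C>0$ may change from line to line. In Sections~\ref{sec:sampler}--\ref{sec:mix}, and in the corresponding parts of the appendix, they depend only on $\delta,\lambda,\gamma_0,L$ and the parameter $\theta$ introduced next.

\subsection{Sticky Dirichlet forms}

For $\theta\in[1/2,1]$, define
\[
\Theta(x)=x+\sgn(x)|x|^\theta,\qquad X=\Theta^{-1},\qquad\omega(x)=\Theta'(x)^{-2}\asymp(|x|\wedge1)^{2-2\theta}.
\]
With $D_i=\one_{\{x_i\ne0\}}\partial_i$, set
\[
\cE(f)=\sum_i\pi\bigl((D_if)^2\bigr),\qquad\cE_\theta(f)=\sum_i\pi\bigl(\omega(x_i)(D_if)^2\bigr).
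\]
The first is the Dirichlet form of the sticky diffusion \eqref{eq:sde}. The second is the form of the sticky diffusion with the same invariant measure and diffusivity $\omega$. Their spectral gaps $\kappa$ and $\kappa_\theta$ are the largest constants for which $\kappa\Var_\pi f\le\cE(f)$ and $\kappa_\theta\Var_\pi f\le\cE_\theta(f)$ for all $f\in C^1_{\rm b}(I^d)$. Our main results take
\begin{equation}\label{eq:window}
\frac\delta2<\theta<\frac{2+\delta}4 .
\end{equation}
The lower bound makes $1/(\omega\varrho)$ integrable at $0$, which keeps the origin accessible. The upper bound makes the drift, which is of order $|x|^{1-2\theta}$, square integrable against $\varrho$ near $0$. The interval is non-empty exactly when $\delta<2$.

\subsection{High-temperature Ising models}

For $\sigma\in\{\pm1\}^K$, let $\sigma^j$ be $\sigma$ with entry $j$ reversed, and put $\Gamma f(\sigma)=\sum_j(f(\sigma)-f(\sigma^j))_+^2$.

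\begin{lemma}[exponential moments]\label{lem:ising}
Let $J$ be symmetric with $\|J\|\le1/4$, and let $\E_J$ be expectation under the law proportional to $\exp(\sigma^\top J\sigma/2)$. There is a universal constant $C_0$ such that, for every $f$,
\begin{equation}\label{eq:BG}
\E_Je^{f-\E_Jf}\le\E_Je^{2C_0\Gamma f}.
\end{equation}
In particular, if $\Gamma f\le v$, then $\Prob_J(f-\E_Jf>t)\le e^{-t^2/(8C_0v)}$ for $t\ge0$.
\end{lemma}

\begin{proof}
Adding a multiple of the identity, we may assume $0\preceq J\preceq\frac12\mathrm{Id}$. \citet{AJKPV} prove that Glauber dynamics then has a modified log-Sobolev constant of order at least $(1-\|J\|)/K$. That is, $\Ent_J(e^f)\le C_0\sum_j\E_J\Cov_j(e^f,f)$, where $\Cov_j$ is the covariance given all spins except the $j$th. Since $(e^a-e^b)(a-b)\le e^a(a-b)^2$ for $a\ge b$, we get $\Ent_J(e^f)\le C_0\E_J[e^f\Gamma f]$.

We finish as in \citet{BG}. Let $b=\log\E_Je^{2C_0\Gamma f}$. For $0<t\le1$, the entropy inequality gives
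\[
\Ent_J(e^{tf})\le C_0t^2\E_J[e^{tf}\Gamma f]\le\tfrac12t^2\bigl[\Ent_J(e^{tf})+b\,\E_Je^{tf}\bigr].
\]
Hence $\frac d{dt}(t^{-1}\log\E_Je^{tf})\le b$, and integration gives \eqref{eq:BG}. The tail bound follows by applying \eqref{eq:BG} to positive multiples of $f$.
\end{proof}

\section{The sampler}\label{sec:sampler}

Let $\varphi(t)=\frac{15}{16}(1-t^2)_+^2$ and $\varphi_h(t)=h^{-1/2}\varphi(t/\sqrt h)$. The density $\varphi$ is even and $C^1$, with variance $1/7$ and Fisher information $10$. For $y,g\in\R$, define
\[
Z(y,g)=\int\varphi_h(y-\Theta(t))e^{-gt}\nu(dt),\qquad
\nu_{y,g}(dt)=\frac{\varphi_h(y-\Theta(t))e^{-gt}\nu(dt)}{Z(y,g)},
\]
with $\nu_{y,g}=\delta_0$ if $Z(y,g)=0$. From $x\in I$, draw $y$ with density $\varphi_h(y-\Theta(x))$, and then draw $x'\sim\nu_{y,g}$. The resulting kernel is
\begin{equation}\label{eq:q}
q_g(x,dx')=\exp\bigl(g(x-m)+S(g;x,x')\bigr)\,\nu(dx'),\qquad m=\tfrac12(x+x'),
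\end{equation}
on the set $|\Theta(x)-\Theta(x')|<2\sqrt h$, where
\begin{equation}\label{eq:S}
S(g;x,x')=\log\int\varphi_h(y-\Theta(x))\,\varphi_h(y-\Theta(x'))\,\frac{e^{-gm}}{Z(y,g)}\,dy .
\end{equation}
The function $S$ is symmetric in $(x,x')$. So $q_g$ is reversible for $e^{-gx}\nu(dx)$, including at the atom. Since $\Theta'\ge1$, every move has $|x'-x|\le2\sqrt h$.

\begin{algo}[sticky Metropolis sampler]\label{alg}
From the state $x\in I^d$:
\begin{enumerate}
\item Set $g=\nabla G(x)$ and draw $x_i'\sim q_{g_i}(x_i,\cdot)$ independently for $i=1,\dots,d$.
\item Set $g'=\nabla G(x')$ and move to $x'$ with probability $1\wedge e^R$, where
\begin{equation}\label{eq:R}
R=G(x)-G(x')+\tfrac12(g+g')\cdot(x'-x)+\sum_i\bigl[S(g_i';x_i,x_i')-S(g_i;x_i,x_i')\bigr].
\end{equation}
\end{enumerate}
\end{algo}

By \eqref{eq:q}, $e^R$ is the Metropolis--Hastings ratio, so the chain is $\pi$-reversible. Each step needs one new evaluation of $G$ and $\nabla G$. It also needs $O(d)$ scalar draws and values of $S$. These involve only the prior, and we take them to be exact.

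The next lemma measures how $S$ responds to a change in the gradient. Primes on $S$ denote derivatives in $g$. For $h\le1/16$, the width of the boundary layer is $\eps=X(4\sqrt h)$. It satisfies $\eps\asymp h^{1/(2\theta)}$ and $\eps\le4\sqrt h$. Put
\[
\bar x=|x|\wedge1,\qquad E_h(x)=h^2(\bar x\vee\eps)^{2-4\theta}\one_{\{x\ne0\}},\qquad
b(g)=1\wedge\mu\int_{I\cap[-\eps,\eps]}e^{-gt}\varrho(t)\,dt .
\]
Note that $b(g')\le e^{\eps|g'-g|}b(g)$.

\begin{lemma}[sensitivity of the kernel]\label{lem:kernel}
Let $\theta\in[1/2,1]$, $h\le1/16$, $g\in\R$ and $|\Theta(x)-\Theta(x')|<2\sqrt h$.
\begin{enumerate}
\item[(i)] $|S'|\le2\sqrt h$ and $|S''|\le4h$. If $|x|\le\eps$, then $|S'|+|x'-x|\le C\eps$.
\item[(ii)] If $x\ne0$, then $|S'|^2\le CE_h(x)\,(1+\bar x|g+\lambda x|)^2$.
\item[(iii)] $q_g(0,I\setminus\{0\})\le b(g)$. If $x=x'=0$, then $|S'|\le2\eps b(g)$ and $|S''|\le8hb(g)$.
\end{enumerate}
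\end{lemma}

\begin{proof}
Given $(x,x')$, the density of $y$ is proportional to the integrand in \eqref{eq:S}. Draw $y$ from this density, and then a third point $x''\sim\nu_{y,g}$. Differentiating \eqref{eq:S} gives
\begin{equation}\label{eq:Sprime}
S'=\E x''-m,\qquad S''=\Var\E[x''\mid y]-\E\Var(x''\mid y),
\end{equation}
so $|S''|\le\Var x''$. The three points $\Theta(x),\Theta(x'),\Theta(x'')$ lie within $\sqrt h$ of $y$. This proves (i), and also (ii) for $0<|x|\le\eps$, where $E_h(x)\asymp\eps^2$.

For (ii), take $x>\eps$; negative $x$ is treated in the same way. Let $s=\Theta(x)$, and let $\bar s$ be the midpoint of $\Theta(x)$ and $\Theta(x')$. On the interval $[s-2\sqrt h,s+2\sqrt h]\subset[s/2,3s/2]$ we have $X\asymp x$, $X'\asymp\bar x^{1-\theta}$ and $|X''|\le C\bar x^{1-2\theta}$. The image of $e^{-gt}\nu(dt)$ under $\Theta$ has density $w=e^{-gX}\varrho(X)X'$ there, and
\[
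|(\log w)'|\le\beta:=C\bar x^{-\theta}(1+\bar x|g+\lambda x|).
\]
The same bound holds for $\partial_y\log Z(y,g)$ when $|y-s|<\sqrt h$, because $Z=\varphi_h*w$ at such points.

Suppose that a probability density is the product of a function symmetric about $s_0$, supported within $\sqrt h$ of $s_0$, and a function whose logarithm is $\beta$-Lipschitz. Pairing the points $s_0\pm t$ shows that its mean is within $\sqrt h\tanh(\beta\sqrt h)\le\beta h$ of $s_0$. This applies to $\Theta(x'')$ given $y$, with $s_0=y$. It also applies to $y$, with $s_0=\bar s$. Therefore $|\E\Theta(x'')-\bar s|\le2\beta h$. Expanding $X$ about $\bar s$ in both terms of $S'=\E x''-m$ gives $|S'|\le Ch(\bar x^{1-\theta}\beta+\bar x^{1-2\theta})$, which is (ii).

For (iii), reversibility gives $q_g(0,dt)\le\mu e^{-gt}\varrho(t)\,dt$ for $t\ne0$, and moves from $0$ stay in $[-\eps,\eps]$. So the probability $b_0$ of leaving $0$ is at most $b(g)$. From $x=0$, the points $x'$ and $x''$ have the same law. Hence $\Prob(x''\ne0\mid x'=0)\le1\wedge\frac{b_0}{1-b_0}\le2b_0$, and \eqref{eq:Sprime} gives the last two bounds.
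\end{proof}

\section{Acceptance in high dimensions}\label{sec:accept}

Let $\Prob$ be the law of the pair $(x,x')$ when $x\sim\pi$ and $x'$ is the proposal of Algorithm~\ref{alg}. Write $S_i(\cdot)=S(\cdot\,;x_i,x_i')$, and define
\[
\cK=\{i:(x_i,x_i')\ne(0,0)\},\qquad\Lambda(x)=\sum_{i:x_i=0}b(\partial_iG(x)),\qquad
T(u)=A\bigl(S_i'(\partial_iG(u))\bigr)_{i\le d}.
\]
Almost surely, $\cK$ is the set of coordinates that the proposal moves. The quantity $\Lambda$ bounds the expected number that leave the atom. The following consequence of Lemma~\ref{lem:kernel} is proved in Appendix~\ref{app:typical}.

\begin{lemma}[typical pairs]\label{lem:typical}
Let Assumptions~\ref{ass:prior} and~\ref{ass:G} and \eqref{eq:window} hold, and let $h\le1/(16p)$. Then $\|N+\Lambda\|_{L^p(\pi)}\le Ck$. With $\Prob$-probability at least $1-Ce^{-p}$,
\begin{equation}\label{eq:good}
|\cK|+\Lambda(x)\le Ck\qquad\text{and}\qquad|T(x)|^2\le Cp^2(kh^2+ph).
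\end{equation}
\end{lemma}

\begin{theorem}[cube-root step size]\label{thm:accept}
Let Assumptions~\ref{ass:prior} and~\ref{ass:G} and \eqref{eq:window} hold. There are $c_0,C>0$, depending only on $\delta,\lambda,\gamma_0,L,\theta$, such that
\[
\Prob(R<-1)\le Ce^{-p}\qquad\text{whenever}\qquad h\le c_0\,(p^4k)^{-1/3}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a spin system.} Let $m=(x+x')/2$ and $r_i=|x_i'-x_i|/2\le\sqrt h$. By \eqref{eq:q}, the density of $\Prob$ with respect to $\nu^{\otimes d}\otimes\nu^{\otimes d}$ is proportional to $e^{H(x)}$ on the set of allowed moves, where
\[
H(u)=-G(u)+\nabla G(u)\cdot(u-m)+\sum_iS_i(\partial_iG(u)).
\]
Exchanging $x_i$ with $x_i'$, for a single $i$, preserves the reference measure and the set of allowed moves. It also leaves $m$, $r$, $\cK$ and the functions $S_i$, $H$, $T$ unchanged. So, conditionally on all the unordered pairs $\{x_i,x_i'\}$,
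\[
x=m+r\odot\sigma,\qquad x'=m-r\odot\sigma,
\]
where $\odot$ is the entrywise product and $\sigma\in\{\pm1\}^{\cK}$ has law proportional to $e^{H(m+r\odot\sigma)}$. Moreover $R=H(x')-H(x)$. By Lemma~\ref{lem:typical}, it is enough to bound the conditional probability of $\{R<-1\}$ by $2e^{-p}$ when \eqref{eq:good} holds for some orientation $(x^0,2m-x^0)$ of the pairs. Fix such pairs.

Let $A_\cK$ be the submatrix of columns in $\cK$. By \eqref{eq:rip}, $\|A_\cK\|\le C$. Define
\[
J=\diag(r)\nabla^2G(m)\diag(r),\qquad F(u)=H(u)-\tfrac12(u-m)^\top\nabla^2G(m)(u-m),
\]
and write $F(\sigma)$ for $F(m+r\odot\sigma)$. Then $\|J\|\le Ch\le1/4$ for small $c_0$. The law of $\sigma$ is proportional to $e^{F}\Prob_J$, and
\begin{equation}\label{eq:odd}
R=F(-\sigma)-F(\sigma).
\end{equation}
The quadratic part of $H$ can have large fluctuations, but it cancels in $R$.

\emph{Step 2: the function $T$ on the solid box.} Let $u$ lie in the box $m+r\odot[-1,1]^{\cK}$, which has diameter at most $C\sqrt{kh}$. Then $\nabla G(u)-\nabla G(x^0)=A^\top v$ with $|v|\le C\sqrt{kh}$. Any $k$ entries of $A^\top v$ have norm at most $|v|$. So all but at most $k$ entries are bounded by $C\sqrt h$, and
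\[
\sum_{i\notin\cK}b(\partial_iG(u))\le k+C\Lambda(x^0)\le Ck .
\]
By Lemma~\ref{lem:kernel}(i) and (iii), the weights $w_i=|S_i''(\partial_iG(u))|/(4h)$ lie in $[0,1]$ and have sum at most $Ck$. Thus $\|A\diag(S_i'')A^\top\|\le Ch$ by \eqref{eq:rip}. The derivative of $T$ along the box is $A\diag(S_i'')A^\top\diag(\ell_a'')A_\cK$. It follows that $T$ is $Ch$-Lipschitz on the box and, by \eqref{eq:good},
\begin{equation}\label{eq:T}
|T(u)|^2\le Cp^2(kh^2+ph)\quad\text{throughout the box.}
\end{equation}

\emph{Step 3: the discrete gradient of $F$.} With $z=A(u-m)$, we have $\nabla F(u)=A^\top f(u)$, where
\[
f_a(u)=\bigl[\ell_a''((Au)_a)-\ell_a''((Am)_a)\bigr]z_a+\ell_a''((Au)_a)\,T_a(u).
\]
Since $|f_a|\le Lz_a^2+L|T_a|$, we obtain
\[
\sum_{j\in\cK}(\partial_jF(u))^2\le C\bigl(\|z\|_4^4+|T(u)|^2\bigr).
\]
Let $u$ be a vertex, and let $u'$ lie on the edge from $u$ in direction $j$. Along this edge $z_a$ changes by at most $2\sqrt h|A_{aj}|$, and $T$ changes by at most $Ch^{3/2}$ in norm. Using $\sum_aA_{aj}^2\le1$, we find
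\[
|\partial_jF(u')-\partial_jF(u)|\le C\sqrt h\sum_aA_{aj}^2\bigl(|z_a|+|T_a(u)|\bigr)+Ch .
\]
The matrix $(A_{aj}^2)_{a\le n,\,j\in\cK}$ has column sums at most $1$ and row sums at most $\|A_\cK\|^2$, so its norm is at most $C$. Also $|z|^2\le Ckh$. The squares of the right-hand side therefore sum over $j\in\cK$ to at most $C(kh^2+|T(u)|^2)$. Now integrate $\partial_jF$ along each edge and use \eqref{eq:T}. With $\psi(\sigma)=\|A(r\odot\sigma)\|_4$, this gives
\begin{equation}\label{eq:grad}
\sum_j\bigl(F(\sigma)-F(\sigma^j)\bigr)^2\le Ch\bigl[\psi(\sigma)^4+p^2(kh^2+ph)\bigr].
\end{equation}

\emph{Step 4: concentration under $\Prob_J$.} The law $\Prob_J$ is even, so each $z_a=(A(r\odot\sigma))_a$ is centred. Also $\Gamma(\pm z_a)\le4v_a$, where $v_a=\sum_jA_{aj}^2r_j^2$. Lemma~\ref{lem:ising} gives $\E_Jz_a^4\le Cv_a^2$. Since $v_a\le Ch$ and $\sum_av_a\le Ckh$, we get $\E_J\psi^4\le Ckh^2$.

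The function $\psi$ is convex and $C\sqrt h$-Lipschitz on $\R^{\cK}$, so $\Gamma\psi\le Ch$. By Lemma~\ref{lem:ising}, the variable $Y=(\psi-\E_J\psi)_+/\sqrt h$ satisfies $\Prob_J(Y>t)\le e^{-ct^2}$. Combining this with the deterministic bound $\psi^2\le|z|^2\le Ckh$ gives
\begin{equation}\label{eq:psi}
\psi^4\le8(\E_J\psi)^4+8(\psi-\E_J\psi)_+^4\le Ckh^2(1+Y^2).
\end{equation}

\emph{Step 5: conclusion.} The function $\psi$ is even. By \eqref{eq:odd}, \eqref{eq:grad}, \eqref{eq:psi} and $k\ge p^4$,
\[
\Gamma(F-pR)\le C(p^4kh^3+p^5h^2)(1+Y^2)\le Cc_0^2(1+Y^2).
\]
Since $R$ is odd, $\E_JR=0$. Jensen's inequality and \eqref{eq:BG} now give, for small $c_0$,
\[
\frac{\E_Je^{F-pR}}{\E_Je^{F}}\le\E_Je^{F-pR-\E_J(F-pR)}\le\E_Je^{Cc_0^2(1+Y^2)}\le2 .
\]
The left-hand side is the conditional expectation of $e^{-pR}$ given the pairs. Markov's inequality completes the proof.
\end{proof}

\section{Mixing time}\label{sec:mix}

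Let $K_h$ be the lazy kernel, which applies Algorithm~\ref{alg} with probability $1/2$ and otherwise stays put. An initial law $\pi_{\rm in}$ is \emph{$M$-warm} if $\pi_{\rm in}\le M\pi$.

\begin{theorem}[mixing from a warm start]\label{thm:mix}
Under the assumptions of Theorem~\ref{thm:accept}, take $h=c_0(p^4k)^{-1/3}$ and suppose $\bar\kappa=\kappa_\theta\wedge1>0$. Let $\pi_{\rm in}$ be $M$-warm and $\eta\in(0,1/2)$. There is $C$, depending only on $\delta,\lambda,\gamma_0,L,\theta$, such that if $p\ge C\log(kM/(\eta\bar\kappa))$, then
\[
\|\pi_{\rm in}K_h^t-\pi\|_{\rm TV}\le\eta\qquad\text{for all}\qquad
t\ge C\,\frac{p^{4/3}\,k^{1/3}}{\bar\kappa}\,\log\frac M\eta .
\]
\end{theorem}

\begin{proof}
For bounded measurable $f$, let $Qf(x)$ and $v(x)$ be the mean and variance of $f(x')$ given $x$. Then
\begin{equation}\label{eq:split}
\E\bigl(f(x')-f(x)\bigr)^2=\pi\bigl((f-Qf)^2\bigr)+\pi(v).
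\end{equation}
We apply the Poincar\'e inequality to $Qf$.

\emph{Step 1: smoothing by the proposal.} We have $Qf(x)=U(\Theta(x),\nabla G(x))$, with $\Theta$ acting on each coordinate and
\[
U(s,g)=\iint f(x')\prod_i\varphi_h(y_i-s_i)\,\nu_{y_i,g_i}(dx_i')\,dy .
\]
The function $U$ is $C^1$ with bounded derivatives. Replacing $|x|^\theta$ by $(|x|+\tau)^\theta-\tau^\theta$ in its first argument gives functions in $C^1_{\rm b}$. Letting $\tau\downarrow0$ shows, by bounded convergence, that $\kappa_\theta\Var_\pi Qf\le\cE_\theta(Qf)$.

Given $x$, the derivative $\partial_{s_i}U$ is the covariance of $f(x')$ with $-(\varphi_h'/\varphi_h)(y_i-s_i)$. These variables are independent and centred, with variance $10/h$. Bessel's inequality gives $|\nabla_sU|^2\le10v/h$.

Similarly, $\partial_{g_i}U$ is the covariance of $f(x')$ with $\E[x_i'\mid x,y_i]-x_i'$. These variables are also independent and centred. By Lemma~\ref{lem:kernel}(iii), their variances are at most $4hw_i$, where $w_i=1$ if $x_i\ne0$ and $w_i=b(\partial_iG(x))$ otherwise. Thus $\nabla_gU=2\sqrt h\diag(\sqrt w)\,\xi$ for some $\xi$ with $|\xi|^2\le v$.

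The chain rule gives $\sqrt{\omega(x_i)}\,\partial_iQf=\partial_{s_i}U+\sqrt{\omega(x_i)}\,(\nabla^2G\,\nabla_gU)_i$ when $x_i\ne0$. We have $\omega\le1$ and $\sum_iw_i=N+\Lambda$. Applying \eqref{eq:rip} to both outer factors of $\nabla^2G=A^\top\diag(\ell_a'')A$ yields
\[
\sum_i\omega(x_i)(D_iQf)^2\le\frac{20}h\,v+Ch\Bigl(1+\frac{N+\Lambda}k\Bigr)^2v .
\]
By Lemma~\ref{lem:typical}, $(N+\Lambda)/k$ has bounded fourth moment, and exceeds a constant with probability at most $e^{-p}$. On that event we use $v\le\|f\|_\infty^2$ and Cauchy--Schwarz. The result is
\begin{equation}\label{eq:smooth}
\cE_\theta(Qf)\le Ch^{-1}\pi(v)+Ce^{-p/2}\|f\|_\infty^2 .
\end{equation}

\emph{Step 2: a weak Poincar\'e inequality for the chain.} The Dirichlet form of $K_h$ is
\[
\mathcal D(f)=\tfrac14\E\bigl[(f(x')-f(x))^2(1\wedge e^R)\bigr].
\]
By Theorem~\ref{thm:accept}, \eqref{eq:split} is at most $4e\,\mathcal D(f)+Ce^{-p}\|f\|_\infty^2$. Also $\Var_\pi f\le2\pi((f-Qf)^2)+2\Var_\pi Qf$. Together with \eqref{eq:smooth}, these give
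\[
c\bar\kappa h\Var_\pi f\le\mathcal D(f)+e^{-p/2}\|f\|_\infty^2 .
\]

\emph{Step 3: iteration.} We iterate in the usual way for such inequalities \citep[see][]{ALPW}. The density $f_t$ of $\pi_{\rm in}K_h^t$ with respect to $\pi$ satisfies $0\le f_t\le M$ and $f_{t+1}=K_hf_t$. The operator $K_h$ is positive semidefinite, so $\Var_\pi f_{t+1}\le\Var_\pi f_t-\mathcal D(f_t)$. Hence
\[
4\|\pi_{\rm in}K_h^t-\pi\|_{\rm TV}^2\le\Var_\pi f_t\le Me^{-c\bar\kappa ht}+\frac{M^2e^{-p/2}}{c\bar\kappa h}.
\]
Since $h\ge c_0/k$, each term is at most $\eta^2$ for the stated $p$ and $t$.
\end{proof}

Slowing the diffusion costs little. If the gradient of $G$ is bounded, as in \citet{CCPS} and in the bias analysis of \citet{Sh}, and its Hessian is bounded below, Theorem~\ref{thm:mix} can be stated with the gap $\kappa$ of the original dynamics. The proof of the next result is in Appendix~\ref{app:gap}.

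\begin{proposition}[comparison of gaps]\label{prop:gap}
Let Assumptions~\ref{ass:prior} and~\ref{ass:G} hold and let $\delta/2<\theta\le1$. If $\nabla^2G\succeq-L\,\mathrm{Id}$ and $|\partial_iG|\le B$ for all $i$, then
\[
\kappa_\theta\ge\frac{c\,(\kappa\wedge1)}{1+B}.
\]
\end{proposition}

\begin{remark}[no slowing]\label{rem:theta1}
For $\theta=1$ the function $\Theta$ is linear and $\kappa_1=\kappa/4$. In the proofs, the only change is that $kh^2$ becomes $kh^{1+\delta/2}$ in \eqref{eq:good} and in the bounds derived from it; see Appendix~\ref{app:typical}. Theorems~\ref{thm:accept} and~\ref{thm:mix} then hold with $(p^4k)^{2/(4+\delta)}$ in place of $(p^4k)^{1/3}$. The next section shows that this loss is real.
\end{remark}

\section{Sharp scaling for product targets}\label{sec:sharp}

In this section $\nu$ is the sticky CIR prior in \eqref{eq:target}, with $\mu,\lambda>0$ and $\delta\in[1,2)$ fixed. The potential is $G(x)=\sum_i\ell(x_i)$, where $\ell\in C^3(\R)$ has bounded first, second and third derivatives. Thus $\pi=\pi_1^{\otimes d}$ and the sparsity is of order $d$. Constants may now depend on $\mu$ and $\ell$. We write $\Phi$ for the standard normal distribution function.

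\subsection{Optimal scaling}

Under $\Prob$, the ratio \eqref{eq:R} is a sum of $d$ independent copies of a variable $R_1$. The following lemma is proved in Appendix~\ref{app:variance}.

\begin{lemma}[one-coordinate error]\label{lem:variance}
We have $|R_1|\le Ch$, and $h^{-\gamma}\E R_1^2\to\varsigma^2<\infty$ as $h\to0$, in each of the following cases.
\begin{enumerate}
\item[(a)] The parameter $\theta$ satisfies \eqref{eq:window} and $\gamma=3$. Here $\varsigma>0$ if, for example, $\ell''(x_0)=0\ne\ell'''(x_0)$ for some $x_0>0$.
\item[(b)] $\theta=1$ and $\gamma=2+\delta/2$. Here $\varsigma^2=c_\delta\,\mu\,\pi_1(\{0\})\,\ell''(0)^2$, where $c_\delta>0$ depends only on $\delta$.
\end{enumerate}
\end{lemma}

\begin{theorem}[limiting acceptance rate]\label{thm:scaling}
In either case of Lemma~\ref{lem:variance}, suppose $\varsigma>0$ and take $h=\tau d^{-1/\gamma}$. As $d\to\infty$, the stationary acceptance rate of Algorithm~\ref{alg} tends to
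\[
a(\tau)=2\Phi\bigl(-\tfrac12\varsigma\tau^{\gamma/2}\bigr).
\]
The expected squared jump of one coordinate, multiplied by $d^{1/\gamma}$, tends to $\frac27\pi_1(\omega\one_{(0,\infty)})\,\tau a(\tau)$. This limit is largest when $a(\tau)=2\Phi(-z)$, where $z>0$ solves $z\Phi'(z)=2\Phi(-z)/\gamma$.
\end{theorem}

\begin{proof}
The law of $(x_1,x_1')$ is equivalent to that of $(x_1',x_1)$, so $\E e^{R_1}=1$. Since $|R_1|\le Ch$, it follows that $\E R_1=-\frac12(1+O(h))\E R_1^2$. Lindeberg's theorem shows that $R$ converges in law to $\mathrm N(-v/2,v)$, with $v=\varsigma^2\tau^\gamma$. The mean of $1\wedge e^R$ therefore tends to $2\Phi(-\sqrt v/2)$.

Removing $R_1$ from $R$ changes $1\wedge e^R$ by $O(h)$ and makes it independent of the first coordinate. For fixed $x_1>0$, the law of $(\Theta(x_1')-\Theta(x_1))/\sqrt h$ tends to $\varphi*\varphi$, which has variance $2/7$. The probability of leaving $0$ tends to zero. Bounded convergence gives $h^{-1}\E(x_1'-x_1)^2\to\frac27\pi_1(\omega\one_{(0,\infty)})$. The last claim follows by maximising $z^{2/\gamma}\Phi(-z)$.
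\end{proof}

In case (a) the optimal acceptance rate is the classical $0.574$. In case (b) the rejections come from the boundary layer, and the step size is of order $d^{-2/(4+\delta)}$. The optimal rate is then about $0.52$ for $\delta=1$ and $0.55$ for $\delta=3/2$, and it tends to $0.574$ as $\delta\uparrow2$.

\subsection{Lower bounds and the resolvent sampler}

Let $\cL^0$ be the generator of the one-dimensional sticky CIR process without potential. The proposal in Algorithm~2 of \citet{Sh} is a draw from the resolvent kernel $(1-h\cL^0)^{-1}$ started at $\phi_h(x)$, where $\phi_h(0)=0$ and $\phi_h(x)=(x-h\ell'(x))_+$ for $x>0$. By the \emph{resolvent sampler} we mean its direct extension to $d$ dimensions: this proposal is made independently in each coordinate, and is followed by one Metropolis--Hastings test.

\begin{theorem}[lower bounds]\label{thm:lower}
Consider either Algorithm~\ref{alg}, with $\gamma$ as in Lemma~\ref{lem:variance} and $\varsigma>0$, or the resolvent sampler, with $\gamma=1$ and $\ell$ non-constant on $[0,\infty)$. There are $h_0,\eta_0,c>0$ with the following property. For every $d\ge2$ there is a $2$-warm start from which, for every $h\le h_0$, the chain stays at total-variation distance at least $\eta_0$ from $\pi$ for $c\,d^{1/\gamma}$ steps.
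\end{theorem}

\begin{proof}
Let $P_1$ be the law of $(x_1,x_1')$ and $P_1^*$ that of $(x_1',x_1)$. Their squared Hellinger distance satisfies
\[
\mathcal H^2:=1-\int\sqrt{dP_1\,dP_1^*}\ge\tfrac12\E\bigl(1-e^{R_1/2}\bigr)^2 .
\]
We claim that $\mathcal H^2\ge ch^\gamma$ for small $h$. For Algorithm~\ref{alg} this follows from Lemma~\ref{lem:variance}.

On $(0,\infty)$, the resolvent kernel has Lebesgue density $f_+(x\wedge y)f_-(x\vee y)\varrho(y)/(h\mathcal W)$ \citep[Section~4]{Sh}. Here $f_+$ and $f_-$ are positive solutions of $f''+(\varrho'/\varrho)f'=f/h$ with $f_+'>0>f_-'$, and $\mathcal W=\varrho(f_+'f_--f_+f_-')$ is constant. The functions $v_\pm=\pm\sqrt hf_\pm'/f_\pm$ are positive and finite, and solve
\[
\pm\sqrt h\,v_\pm'=1-v_\pm^2\mp\sqrt h\,(\varrho'/\varrho)\,v_\pm .
\]
If $v_\pm$ differed from $1$ by a fixed amount at some point, then for small $h$ it would reach $0$ or $\infty$ within distance $O(\sqrt h)$, to the left for $v_+$ and to the right for $v_-$. Hence $v_\pm\to1$ locally uniformly on $(0,\infty)$.

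Fix $x_1>0$ and put $z=(x_1'-x_1)/\sqrt h$. The convergence of $v_\pm$ shows that the density of $z$ tends to $e^{-|z|}/2$. For fixed $z>0$ and small $h$,
\[
R_1=\ell(x_1)-\ell(x_1')+\log\frac{f_-(\phi_h(x_1'))}{f_-(x_1')}-\log\frac{f_+(\phi_h(x_1))}{f_+(x_1)}
=\sqrt h\,\ell'(x_1)(2-z)+o(\sqrt h).
\]
For $z<0$, the factor $2-z$ becomes $-2-z$. Under the limiting law, $\E(2-|z|)^2=2$. Fatou's lemma gives $\liminf_{h\to0}\mathcal H^2/h\ge\frac14\pi_1(\ell'^2\one_{(0,\infty)})>0$, which proves the claim.

Now take a non-zero $\chi\in C_{\rm c}^\infty((0,\infty))$ with $0\le\chi\le1$, and put $f(x)=\chi(x_1)-\pi_1(\chi)$. For both proposals, $\E(f(x')-f(x))^2\le Ch$. For the resolvent, this follows from $|\phi_h(x)-x|\le Ch$ and the bound $\|(1-h\cL^0)^{-1}u-u\|_\infty\le h\|\cL^0u\|_\infty$ with $u=\chi$ and $u=\chi^2$.

The accepted moves have measure $P_1^{\otimes d}\wedge(P_1^*)^{\otimes d}$. Bounding this minimum by the geometric mean, and using Cauchy--Schwarz in the first coordinate, we see that the Metropolis kernel $K$ satisfies
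\[
\pi\bigl(f(1-K)f\bigr)\le Ch\,(1-\mathcal H^2)^{d-1}\le Che^{-cdh^\gamma}\le Cd^{-1/\gamma}.
\]
Start from $\pi_{\rm in}=(1+f)\pi$. Since $1-s^t\le t(1-s)$ for $s\in[-1,1]$, the spectral theorem gives
\[
2\|\pi_{\rm in}K^t-\pi\|_{\rm TV}\ge\pi(fK^tf)\ge\Var_{\pi_1}\chi-Ct\,d^{-1/\gamma}.\qedhere
\]
\end{proof}

\begin{remark}[comparison on the same target]
For these targets $\kappa$ equals the one-dimensional gap. It is positive by Muckenhoupt's criterion, because $1/\varrho$ is integrable at $0$ and the inward drift grows linearly. Theorem~\ref{thm:mix} and Proposition~\ref{prop:gap} therefore give mixing in $\widetilde O(d^{1/3})$ steps, which matches Theorem~\ref{thm:lower}, while the resolvent sampler needs at least $cd$ steps. The proof shows why. An exponential clock produces Laplace increments, and for these a shift does not approximate an exponential tilt closely enough. The gradient step only replaces $\E z^2=2$ by $\E(2-|z|)^2=2$.
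\end{remark}

\section{Conclusion}

Exact zeros are compatible with the Langevin exponent $1/3$. For generalised linear likelihoods, the step size of an exact sticky sampler is set by the number of active coordinates, and the ambient dimension enters the mixing bound only through that number, the spectral gap and the warmness of the start. Two changes to the one-dimensional resolvent scheme achieve this. The gradient acts as a tilt of the prior, so that linear potentials are sampled without rejection. The dynamics is also slowed at the boundary, as in \eqref{eq:window}.

We have not treated cold starts, potentials without the ridge structure of Assumption~\ref{ass:G}, or quadrature error in \eqref{eq:S}. The lower bounds concern the specific samplers studied here, and non-reversible methods may do better.

\appendix
\section{Technical lemmas and proofs}\label{app}

\subsection{Typical pairs}\label{app:typical}

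\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Let $\pi_i$ be the conditional law of $x_i$ given the other coordinates. When these are fixed, we regard $G$ as a function of $x_i$ alone; it satisfies $|G''|\le L$. We use twice the following elementary fact:
\begin{equation}\label{eq:elem}
s^p\le a(1+s)^{p-1}\quad\Longrightarrow\quad s\le\max\{p,ea\}\qquad(s,a\ge0).
\end{equation}

\emph{Step 1: sums over active coordinates.} Let $0<|t|\le1\le|t'|\le2$, with $t$ and $t'$ of the same sign. Then $G(t)\ge\min\{G(0),G(t')\}-L/2$. Averaging over $t'$ shows that the density of $\pi_i$ at $t$ is at most $C|t|^{\delta-1}(\mu+\pi_i(x_i\ne0))$. For $f:I\to[0,1]$ with $f(0)=0$, it follows that
\[
\pi_i(f)\le C[f]\bigl(\mu+\pi_i(x_i\ne0)\bigr),\qquad
[f]:=\int_{I\cap[-1,1]}f(t)|t|^{\delta-1}dt+\sup_{|t|>1}f(t).
\]
With $\Sigma=\sum_if(x_i)$, conditioning gives
\[
\pi(\Sigma^p)\le\sum_i\pi\Bigl(f(x_i)\Bigl(1+\sum_{j\ne i}f(x_j)\Bigr)^{p-1}\Bigr)\le C[f]\,\pi\bigl((\mu d+N)(1+\Sigma)^{p-1}\bigr).
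\]
By H\"older's inequality and \eqref{eq:elem}, $\|\Sigma\|_p\le C([f]k+p)$.

We apply this to the indicator of $\{0<|t|\le\eps\}$, whose sum we call $N_\eps$, and to $E_h/\sup E_h$. We have $\sup E_h\asymp\eps^2\le16h$. The upper bound in \eqref{eq:window} gives $[E_h]+\eps^{2+\delta}\le Ch^2$. (For $\theta=1$, the bound is $Ch^{1+\delta/2}$ instead, as used in Remark~\ref{rem:theta1}.) Therefore
\begin{equation}\label{eq:mom}
\|N_\eps\|_p\le C(k\eps^\delta+p),\qquad\Bigl\|\sum_iE_h(x_i)\Bigr\|_p\le C(kh^2+ph).
\end{equation}

\emph{Step 2: coordinates leaving the atom.} Taylor's formula gives
\[
\pi_i(\{0\})\,b(G'(0))\le e^{L\eps^2/2}\,\pi_i(0<|x_i|\le\eps).
\]
Suppose $0<|x_i|\le\eps$. Setting $x_i$ to zero changes each $\partial_jG$ by at most $L\eps$, so the new value of $\Lambda$ is at most $1+e^{L\eps^2}\Lambda(x)$. Since $p\eps^2\le1$,
\[
\pi(\Lambda^p)=\sum_i\pi\bigl(\one_{\{x_i=0\}}b(\partial_iG)\Lambda^{p-1}\bigr)\le C\pi\bigl(N_\eps(1+\Lambda)^{p-1}\bigr).
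\]
Hence $\|\Lambda\|_p\le C(k\eps^\delta+p)\le Ck$, by H\"older's inequality, \eqref{eq:elem} and \eqref{eq:mom}. This proves the first claim.

Let $N'$ count the indices with $x_i=0\ne x_i'$. Given $x$, it is a sum of independent indicators with total mean at most $\Lambda$. Thus $\E[e^{N'}\mid x]\le e^{2\Lambda}$, and $N'\le2\Lambda+p$ except with probability $e^{-p}$.

\emph{Step 3: the force on active coordinates.} Let $U(t)=G(t)+\lambda t^2/2$. The maps $t\mapsto t\mp\bar t/2$ are bijections of each open half-line, with derivative in $[1/2,3/2]$. They change $|t|^{\delta-1}e^{-V(t)}$ by a bounded factor. Where $\pm\bar t\,U'(t)>4p$, they decrease $U$ by at least $2p-C$. A change of variables gives
\[
\pi_i\bigl(\bar x_i|U'(x_i)|>4p\bigr)\le Ce^{-2p}\pi_i(x_i\ne0).
\]
Now sum over $i$ and use $\pi(N)\le k\le e^p$. Except with probability $Ce^{-p}$, we have $\bar x_i|\partial_iG(x)+\lambda x_i|\le4p$ for all $i$.

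\emph{Step 4: conclusion.} By Markov's inequality, each of $N$, $\Lambda$ and $\sum_iE_h(x_i)$ is at most $e$ times its $L^p$ norm, except with probability $e^{-p}$. Work on the intersection of these events with those of Steps 2 and 3. There $|\cK|=N+N'\le Ck$, and $\eps^2(N'+\Lambda)\le C(kh^2+ph)$. Put $\alpha_i=S_i'(\partial_iG(x))$. Lemma~\ref{lem:kernel} gives
\[
|\alpha|^2\le Cp^2\sum_iE_h(x_i)+C\eps^2(N'+\Lambda),\qquad
\|\alpha\|_1\le|\cK|^{1/2}|\alpha|+2\eps\Lambda .
\]
Since $\Lambda\le Ck$, the bound on $T(x)=A\alpha$ follows from \eqref{eq:rip}.
\end{proof}

\subsection{Comparison of gaps}\label{app:gap}

The proof adapts the coordinatewise Bochner identity for spin systems \citep[see][]{Le}.

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We may assume $\kappa>0$. The form $\cE$ on $C^1_{\rm c}(I^d)$ is closable, because $\pi$ has a positive continuous density on each relatively open orthant of each coordinate subspace. The domain of its closure contains $C^1_{\rm b}$. Let $\cL$ be its generator. For $G=0$ the generator is a sum $\sum_i\cL_i^0$ of one-dimensional generators. Put $\cL_i=\cL_i^0-\partial_iG\,D_i$.

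\emph{Step 1: a core.} Let $\mathcal C$ be the span of the products $\prod_iu_i(x_i)$, where each $u_i$ has compact support and lies in the domain of $\cL_i^0$. We show that $\mathcal C$ is a core for $\cL$.

Take a smooth compactly supported $\chi$ equal to $1$ near $0$, and let $\chi_s(x)=\prod_i\chi(x_i/s)$. The drift grows at most linearly, so $\nabla\chi_s$ and $\cL\chi_s$ are uniformly bounded for $s\ge1$ and tend to zero pointwise. Hence $\chi_su\to u$ in graph norm for every $u$ in the domain of $\cL$.

Suppose then that $u$ has compact support. Testing against $e^Gf$ shows that $u$ is in the domain of $\sum_i\cL_i^0$, with $\cL u=\sum_i\cL_iu$. Finite sums of products form a core for $\sum_i\cL_i^0$. Approximate $u$ by these, and multiply by a fixed $\chi_s$ equal to $1$ on the support of $u$. The approximants lie in $\mathcal C$. They converge in the graph norm of $\cL$, because $G$ and $\nabla G$ are bounded on the support of $\chi_s$.

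\emph{Step 2: the Bochner inequality.} For $u\in\mathcal C$ and $i\ne j$, integration by parts in $x_i$ and then in $x_j$ gives
\[
\pi(\cL_iu\,\cL_ju)=-\pi(D_iu\,D_i\cL_ju)=\pi\bigl((D_iD_ju)^2\bigr)+\pi(\partial_{ij}G\,D_iu\,D_ju).
\]
The off-diagonal part of $\nabla^2G$ is bounded below by $-2L\,\mathrm{Id}$. With norms in $L^2(\pi)$, we obtain
\begin{equation}\label{eq:bochner}
\sum_i\|\cL_iu\|^2\le\|\cL u\|^2+2L\,\cE(u).
\end{equation}

\emph{Step 3: the boundary layer.} Fix all coordinates except $x_i=t$, and set $\tau=1/(1+B)$. The density $\rho(t)=\varrho(t)e^{G(0)-G(t)}$ is comparable to $t^{\delta-1}$ on $(0,\tau)$. The flux $j=\rho\,\partial_iu$ satisfies $j'=\rho\,\cL_iu$ there. Therefore
\[
\sup_{(0,\tau)}j^2\le\Bigl(\int_0^\tau\bigl(\tau^{-1}|j|+|j'|\bigr)dt\Bigr)^2\le C\tau^{\delta-2}\int_0^\tau\bigl[(\partial_iu)^2+(\cL_iu)^2\bigr]\rho\,dt .
\]
Since $\theta>\delta/2$, we have $\int_0^\tau(\omega\rho)^{-1}dt\le C\tau^{2\theta-\delta}$. The product of these two estimates bounds $\int_0^\tau(\partial_iu)^2\omega^{-1}\rho\,dt$. The same argument applies on $(-\tau,0)$ if $I=\R$. For $|t|\ge\tau$ we have $\omega^{-1}\le C\tau^{2\theta-2}$, and $\tau^{2\theta-2}\le1+B$. Integrating over the other coordinates and using \eqref{eq:bochner} gives
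\begin{equation}\label{eq:hardy}
\sum_i\pi\bigl((D_iu)^2/\omega(x_i)\bigr)\le C(1+B)\bigl(\cE(u)+\|\cL u\|^2\bigr)\le C(1+B)(1+\kappa^{-1})\|\cL u\|^2 .
\end{equation}

\emph{Step 4: duality.} Let $f\in C^1_{\rm b}$ have $\pi(f)=0$. By Step 1 and $\kappa>0$, there are $u_n\in\mathcal C$ with $-\cL u_n\to f$ in $L^2(\pi)$. Cauchy--Schwarz and \eqref{eq:hardy} give
\[
\|f\|^2=\lim_n\sum_i\pi(D_if\,D_iu_n)\le\bigl[C(1+B)(1+\kappa^{-1})\,\cE_\theta(f)\bigr]^{1/2}\|f\|.\qedhere
\]
\end{proof}

\subsection{The one-coordinate error}\label{app:variance}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Drop the coordinate index, and let $\Delta=x'-x$ and $g=\ell'(x)$. The error formula for the trapezium rule and Lemma~\ref{lem:kernel}(i) give
\begin{equation}\label{eq:R1}
R_1=\tfrac1{12}\ell'''(t_1)\Delta^3+\ell''(t_2)\,\Delta\,S'(g;x,x')+O(h\Delta^2),
\end{equation}
for some $t_1,t_2$ between $x$ and $x'$. In particular $|R_1|\le Ch$. For $x>\eps$, Lemma~\ref{lem:kernel}(ii) gives
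\begin{equation}\label{eq:dom}
|R_1|\le Ch^{3/2}\bigl(\bar x^{1-2\theta}+x\bigr).
\end{equation}

\emph{Case (a).} The event $\{x\le\eps,\ x'\ne x\}$ has probability $O(\eps^\delta)$, and on it $|R_1|\le C\eps^2$. Its contribution to $\E R_1^2$ is $O(\eps^{4+\delta})=o(h^3)$.

Fix $x>0$. The density of $z=(\Theta(x')-\Theta(x))/\sqrt h$ tends to $\varphi*\varphi$. For $|z|<2$, let $v(z)$ be the variance of the density proportional to $\varphi(t-z/2)\varphi(t+z/2)$. In \eqref{eq:Sprime}, expand $X$ to second order, and the density $w$ from the proof of Lemma~\ref{lem:kernel} to first order. This gives
\[
\frac{S'}h\to\alpha(x,z):=X'\,\frac{w'}w\Bigl(\frac17-v(z)\Bigr)+\frac{X''}2\Bigl(\frac17+v(z)-\frac{z^2}4\Bigr),
\]
with $X'$, $X''$ and $w'/w$ evaluated at $\Theta(x)$. By \eqref{eq:R1},
\[
h^{-3/2}R_1\to\tfrac1{12}\ell'''(x)(X'z)^3+\ell''(x)\,X'z\,\alpha(x,z).
\]
By \eqref{eq:window}, the function $\bar x^{1-2\theta}+x$ in \eqref{eq:dom} is square integrable under $\pi_1$ on $(0,\infty)$. Dominated convergence shows that $h^{-3}\E R_1^2$ tends to the mean square of this limit. The limit is continuous in $(x,z)$. It is non-zero at $(x_0,1)$ if $\ell''(x_0)=0\ne\ell'''(x_0)$.

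\emph{Case (b).} Now $\Theta(x)=2x$. Write $(x,x',x'')=\frac12\sqrt h\,(v,v',v'')$, with $x''$ as in \eqref{eq:Sprime}, and divide $y$ by $\sqrt h$. In these variables the slab gives mass $O(h^{\delta/2})$ to bounded sets, while the atom keeps mass $1/\mu$. So $\nu_{y,g}$ converges in total variation to $\delta_0$ if $|y|<1$, and to the law with density proportional to $\varphi(y-t)t^{\delta-1}$ if $y>1$.

For fixed $v>0$, the law of the bounded pair $(v',v'')$ therefore converges in total variation, to a law that depends only on $v$ and $\delta$. By \eqref{eq:Sprime} and \eqref{eq:R1}, $R_1/h$ converges in law to
\[
\tfrac14\ell''(0)\,(v'-v)\Bigl(\E[v''\mid v']-\tfrac12(v+v')\Bigr).
\]
For $v<2$, the event $v'=0$ has positive limiting probability, and on it this expression equals $\ell''(0)v^2/8$.

The density of $v$ is $(1+o(1))\,\mu\pi_1(\{0\})(\sqrt h/2)^\delta v^{\delta-1}$, uniformly on bounded subsets of $(0,\infty)$. By bounded convergence, the contribution of $\{0<v\le v_0\}$ to $h^{-2-\delta/2}\E R_1^2$ tends to a positive multiple of $\mu\pi_1(\{0\})\ell''(0)^2$. The multiple depends only on $\delta$ and $v_0$. For $v_0\ge4$, \eqref{eq:dom} shows that the contribution of $\{v>v_0\}$ is at most $Cv_0^{\delta-2}+Ch^{1-\delta/2}$. Finally, moves from $0$ contribute the same amount as moves to $0$, up to a factor $e^{O(h)}$. Letting $h\to0$ and then $v_0\to\infty$ completes the proof.
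\end{proof}

\begin{thebibliography}{99}

\bibitem[Anari et al.(2021)]{AJKPV}
N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham and T.-D. Vuong. Entropic independence I: modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105, 2021.

\bibitem[Andrieu et al.(2022)]{ALPW}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 2022.

\bibitem[Bierkens et al.(2023)]{BGMS}
J.~Bierkens, S.~Grazzi, F.~van~der Meulen and M.~Schauer. Sticky PDMP samplers for sparse and local inference problems. \emph{Stat. Comput.} 33, 2023.

\bibitem[Bobkov and G\"otze(1999)]{BG}
S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.

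\bibitem[Cheltsov et al.(2024)]{CCPS}
I.~Cheltsov, F.~Cornalba, C.~Poon and T.~Shardlow. Hadamard--Langevin dynamics for sampling the $\ell_1$-prior. arXiv:2411.11403, 2024.

\bibitem[Chen et al.(2026)]{CCRZ}
F.~Chen, S.~Chewi, A.~Rakhlin and M.~S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

\bibitem[Chen and Gatmiry(2023)]{CG}
Y.~Chen and K.~Gatmiry. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724, 2023.

\bibitem[Crucinio et al.(2025)]{CDJR}
F.~R. Crucinio, A.~Durmus, P.~Jim\'enez and G.~O. Roberts. Optimal scaling results for Moreau--Yosida Metropolis-adjusted Langevin algorithms. \emph{Bernoulli} 31, 2025.

\bibitem[Fan et al.(2023)]{FYC}
J.~Fan, B.~Yuan and Y.~Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{Conference on Learning Theory}, 2023.

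\bibitem[Kumar et al.(2026)]{KSTZ}
S.~Kumar, P.~Sarkar, K.~Tian and Y.~Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.

\bibitem[Ledoux(2001)]{Le}
M.~Ledoux. Logarithmic Sobolev inequalities for unbounded spin systems revisited. \emph{S\'eminaire de Probabilit\'es XXXV}, Springer, 2001.

\bibitem[Lee et al.(2026)]{LXC}
I.~Lee, X.~Xu and Y.~Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.

\bibitem[Lee et al.(2021)]{LST}
Y.~T. Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{Conference on Learning Theory}, 2021.

\bibitem[Mitchell and Beauchamp(1988)]{MB}
T.~J. Mitchell and J.~J. Beauchamp. Bayesian variable selection in linear regression. \emph{J. Amer. Statist. Assoc.} 83, 1988.

\bibitem[Mou et al.(2022)]{MFWB}
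W.~Mou, N.~Flammarion, M.~J. Wainwright and P.~L. Bartlett. An efficient sampling algorithm for non-smooth composite potentials. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem[Neal et al.(2012)]{NRY}
P.~Neal, G.~O. Roberts and W.~K. Yuen. Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. \emph{Ann. Appl. Probab.} 22, 2012.

\bibitem[Needell and Tropp(2009)]{NT}
D.~Needell and J.~A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.} 26, 2009.

\bibitem[OpenAI(2026)]{OAI}
OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

\bibitem[Roberts et al.(1997)]{RGG}
G.~O. Roberts, A.~Gelman and W.~R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 1997.

\bibitem[Roberts and Rosenthal(1998)]{RR}
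G.~O. Roberts and J.~S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. \emph{J. R. Stat. Soc. B} 60, 1998.

\bibitem[Schreck et al.(2016)]{SFLM}
A.~Schreck, G.~Fort, S.~Le~Corff and E.~Moulines. A shrinkage-thresholding Metropolis adjusted Langevin algorithm for Bayesian variable selection. \emph{IEEE J. Sel. Top. Signal Process.} 10, 2016.

\bibitem[Shardlow(2026)]{Sh}
T.~Shardlow. Sticky CIR process with potential: invariant measure and exact sampling. arXiv:2605.13648, 2026.

\bibitem[Sun et al.(2022)]{SDS}
H.~Sun, H.~Dai and D.~Schuurmans. Optimal scaling for locally balanced proposals in discrete spaces. \emph{Advances in Neural Information Processing Systems} 35, 2022.

\bibitem[Titsias and Papaspiliopoulos(2018)]{TP}
M.~K. Titsias and O.~Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. \emph{J. R. Stat. Soc. B} 80, 2018.

\bibitem[Vogrinc and Kendall(2021)]{VK}
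J.~Vogrinc and W.~S. Kendall. Counterexamples for optimal scaling of Metropolis--Hastings chains with rough target densities. \emph{Ann. Appl. Probab.} 31, 2021.

\end{thebibliography}
\end{document}
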